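# The price of unknown groups in budget allocation for the sample set quantile: An exact minimax exponent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An initial design for black-box optimization can be built by clustering the solution space into $K$ groups and allocating $N$ evaluations sequentially, so that the $r$th best objective value in the sample set is small. This article determines how reliably any policy can do this, assuming $r\ge2$ and independent, identically distributed values within each group. A design fails if its $r$th best value exceeds the smallest $p$-quantile among the groups, where $p>a=(r-1)/N$. Let $D$ be $N$ times the Bernoulli Kullback–Leibler divergence from $a$ to $p$. With known distributions, the optimal failure probability is at most $e^{-D}$. With unknown distributions, the minimax failure probability is proved to lie between $(8r)^{-1/2}e^{-D/K}$ and $\frac{1-a}{1-p}e^{-D/K}$. The exponent is therefore divided by exactly $K$. The upper bound comes from a closed-form rule that uses only the ranks of the observations. For $p\le1/2$, a variant of this rule competes with every union of groups and loses at most a factor of two in the exponent, however fine the clustering is. For normal groups and $p\le 1/2$, the factor $K$ remains, and the gain from normality is found in the limit of a large budget followed by many groups.

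**KEYWORDS**
Budget allocation; quantile minimization; initial designs; minimax lower bounds; large deviations

## 1. Introduction

Many manufacturing systems can be evaluated only by time-consuming simulation. The search for a good configuration then starts from a small set of evaluated solutions, and it benefits when this set already contains several good ones. Since the initial design is usually built only once, the probability of obtaining a poor design is a natural measure of an initializer.

Lin *et al.* (2021) formulate the initialization as a budget allocation problem. The solutions are clustered into groups, and the budget is allocated to minimize a quantile of all sampled objective values. For known distributions, they solve an approximation of the problem by sampling a single group. For unknown normal distributions, they propose Budget Allocation for Quantile Minimization (BAQM), and their Theorem 2 states that the budget share of the best group tends to one. A main advantage in their experiments is that BAQM generates fewer poor designs than a greedy rule. Their theory does not bound the probability of a poor design, nor does it indicate how small this probability can be made.

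Several related allocation problems have been studied. In quantile-based selection (e.g., Nikolakakis *et al.*, 2020), the goal is to name the best group, and the quality of the collected samples is irrelevant. Cassel *et al.* (2018) consider functionals of the pooled sample, including its quantiles. They bound the expected regret under regularity conditions on the distributions. Extreme bandits (Streeter and Smith, 2006; Carpentier and Valko, 2014) correspond to $r=1$. For that case, Nishihara *et al.* (2016) show that every policy needs, on some instance and along some sequence of budgets, asymptotically at least $K$ times the budget of an oracle.

Tail probabilities are better understood for cumulative rewards. High-probability lower bounds of order $\sqrt{KN\log(1/\delta)}$ are given by Lattimore and Szepesvári (2020, Chapter 17). Fan and Glynn (2021) and Simchi-Levi *et al.* (2022) show that policies with logarithmic regret have heavy regret tails. The latter authors also design policies with light tails and an optimal order in the horizon. The closest technique to ours is that of Riou *et al.* (2022) for survival bandits. They divide a ruin budget among the arms and prove a Pareto-type lower bound on the ruin probability. In all these problems, the policy observes the rewards that it accumulates. Here, a sample counts as a success if it falls below an unknown threshold, so the policy cannot tell which samples are successes.

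To our knowledge, the optimal failure exponent for the sample set quantile has not been determined. The contributions of this article are the following:

1. A finite-budget lower bound is proved for all policies, and a rank-based rule is shown to match it. The minimax exponent is exactly $1/K$ times the exponent under known distributions. In a regime with many groups, the minimax probability itself is found up to a factor $1+o(1)$.
2. For $p\le1/2$, a variant of the rule competes with all unions of groups at once, with a bound that does not depend on the number of groups.
3. Under the normality assumption of Lin *et al.* (2021) and for $p\le 1/2$, the optimal exponent is found to first order as $K\to\infty$. Every policy with the convergence property in their Theorem 2 has exponent zero on some normal instance.

The remainder is arranged as follows. Section 2 states the problem. Section 3 presents the lower bound, the matching rule and the extensions. Section 4 evaluates the bounds and discusses their use. Section 5 concludes. Proofs not given in the text are in Appendix A.

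## 2. Notation and problem description

The feasible solutions are clustered into $K\ge2$ groups. A policy $\pi$ samples $N$ solutions one at a time. It selects each group using the past observations and, possibly, independent randomization. Let $Y_{k,i}$ be the objective value of the $i$th solution that would be sampled from group $k$. We use the model of Lin *et al.* (2021).

**Assumption 1.** *The variables $Y_{k,i}$ are independent. Those of group $k$ have a common cumulative distribution function $F_k$ with a positive and differentiable density.*

Fix an integer $r$ with $2\le r\le N$, and let $q$ be the $r$th smallest of the $N$ sampled values. Put $a=(r-1)/N$. For a target level $p\in(a,1)$, the benchmark is

$$\tau_p=\min_k F_k^{-1}(p).$$

The design *fails* if $q>\tau_p$, i.e., if fewer than $r$ sampled values reach the best $p$-quantile among the groups. The policy knows $N,r,K$ and $p$, but not the distributions or $\tau_p$.

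Let $\delta_k(\pi)$ be the supremum of $P(q>\tau_p)$ over all instances that satisfy Assumption 1 and $F_k(\tau_p)=p$. This is the worst case when group $k$ is the best one. The problem is to find

$$\delta^*=\inf_\pi\max_k\delta_k(\pi).\tag{1}$$

The following notation is used throughout. Logarithms are natural.

| Symbol | Meaning |
|---|---|
| $\mathrm{kl}(x,y)$ | $x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ |
| $D$ | $N\,\mathrm{kl}(a,p)$ |
| $\theta$ | $\log\frac{p(1-a)}{a(1-p)}$ |
| $v$ | $a(1-a)$ |
| $B(i;x)$ | $\binom Ni x^i(1-x)^{N-i}$ |
| $n_k$ | the budget allocated to group $k$ |
| $\Phi,\phi$ | the standard normal distribution function and density |

## 3. Budget allocation with minimax failure probability

Section 3.1 treats known distributions, as a reference. Section 3.2 gives the lower bound for unknown distributions, and Section 3.3 gives the matching strategy. Section 3.4 considers normal groups.

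### 3.1. Optimal policy when the distributions are known

**Proposition 1.** *Under Assumption 1, every policy satisfies $P(q>\tau_p)\ge\sum_{i=0}^{r-1}B(i;p)$ on every instance. Equality holds if the whole budget is allocated to a group with $F_k(\tau_p)=p$.*

*Proof of Proposition 1.* Given the past, each sample is at most $\tau_p$ with probability at most $p$. The number of such samples is thus stochastically dominated by a binomial variable with parameters $N$ and $p$. It has exactly this distribution under the stated allocation. □

By Chernoff's bound, this probability is at most $e^{-D}$. If $p$ is fixed and $r/N\to\alpha\in(0,p)$, Cramér's theorem shows that its exponent per unit of budget is $\mathrm{kl}(\alpha,p)$.

### 3.2. A lower bound when the distributions are unknown

**Theorem 1.** *For every policy $\pi$, the geometric mean $\bar\delta=(\prod_k\delta_k(\pi))^{1/K}$ satisfies*

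$$\bar\delta\ge(8r)^{-1/2}e^{-D/K}.\tag{2}$$

*If $p\le1/2$, it also satisfies*

$$\bar\delta\ge\tfrac12e^{-D/(K-1)},\tag{3}$$

*and, for every $M$ with $1\le M\le\sqrt{r-1}/2$,*

$$\bar\delta\ge(1-M^{-2})\exp\left(-(\sqrt D+2M)^2/K\right).\tag{4}$$

*In particular, all three bounds hold for $\delta^*$.*

The proof is a change of measure in the tradition of Lai and Robbins (1985). We compare $K$ instances, each with one improved group, against an instance with identical groups. Each likelihood ratio depends on the policy, but the distribution of their product does not.

**Lemma 1.** *Let $f_0$ and $f_1$ be densities that vanish on the same set. Let $P_k$ refer to the instance in which group $k$ has density $f_1$ and all other groups have density $f_0$. For every policy and every $\tau$,*

$$\Big(\prod_kP_k(q>\tau)\Big)^{1/K}\ge E\Big[\mathbf 1\{X_{(r)}>\tau\}\prod_{i=1}^N\Big(\frac{f_1(X_i)}{f_0(X_i)}\Big)^{1/K}\Big],$$

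*where $X_1,\dots,X_N$ are independent with density $f_0$, and $X_{(r)}$ is their $r$th smallest value.*

*Proof of Lemma 1.* Let $P_0$ refer to the instance in which all groups have density $f_0$. Under $P_0$, the successive observations $X_1,\dots,X_N$ are independent with density $f_0$, whatever the policy is. The likelihood ratio $L_k=dP_k/dP_0$ is the product of $f_1(X_i)/f_0(X_i)$ over the samples from group $k$. Hence $\prod_kL_k$ is the product over all $N$ samples. With $A=\{q>\tau\}$, Hölder's inequality gives

$$E_0\Big[\mathbf 1_A\prod_kL_k^{1/K}\Big]\le\prod_k\big(E_0[\mathbf 1_AL_k]\big)^{1/K}=\prod_kP_k(A)^{1/K}.\qquad\square$$

*Proof of Theorem 1.* Let $g_-$ and $g_+$ be smooth densities with compact supports in $(-\infty,0)$ and $(0,\infty)$, respectively. For $0<u\le a$, take

$$f_0=ug_-+(1-u)g_+,\qquad f_1=pg_-+(1-p)g_+.$$

These densities are not positive everywhere. Replace each of them, say $f$, by $(1-\varepsilon)f+\varepsilon g$, where $g$ is a normal density with mass $p$ below zero. The modified instance $k$ satisfies Assumption 1, $\tau_p=0$ and $F_k(0)=p$. Its law is within $N\varepsilon$ of $P_k$ in total variation. Letting $\varepsilon\to0$ gives $\delta_k(\pi)\ge P_k(q>0)$. Lemma 1 now yields

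$$\bar\delta\ge\sum_{i=0}^{r-1}B(i;u)^{1-1/K}B(i;p)^{1/K}.\tag{5}$$

For (2), take $u=a$ and keep only the term $i=r-1=Na$. This term equals $B(Na;a)e^{-D/K}$. The standard estimate $B(Na;a)\ge(8Nv)^{-1/2}$ (Ash, 1965, Lemma 4.7.1) proves (2).

Now let $p\le1/2$. Define

$$a_t=\frac{ae^t}{1-a+ae^t},\qquad\Lambda(t)=\log(1-a+ae^t)-at=\mathrm{kl}(a,a_t).$$

Then $p=a_\theta$, $D=N\Lambda(\theta)$ and

$$B(i;a_t)=B(i;a)\exp\big(t(i-Na)-N\Lambda(t)\big).\tag{6}$$

We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(t)=a_t(1-a_t)$. The second derivative is at most $v$ for $t\le0$ and at least $v$ on $[0,\theta]$. Therefore,

$$\Lambda(t)\le vt^2/2\quad(t\le0),\qquad\Lambda(\theta)\ge v\theta^2/2.\tag{7}$$

For (3), take $u=a_t$ with $t=-\theta/(K-1)$. When (6) is substituted into (5), the terms linear in $i$ cancel, and

$$\bar\delta\ge\exp\Big(-\frac NK\big[(K-1)\Lambda(t)+\Lambda(\theta)\big]\Big)\sum_{i=0}^{Na}B(i;a).$$

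The sum is at least $1/2$, because an integer binomial mean is also a median (Kaas and Buhrman, 1980). By (7), $\Lambda(t)\le\Lambda(\theta)/(K-1)^2$. This proves (3).

For (4), take $u=a-M\sqrt{v/N}$ and $u'=a-2M\sqrt{v/N}$. The restriction on $M$ ensures $u'\ge0$. By Chebyshev's inequality, the weights $B(i;u)$ with $Nu'\le i\le Na$ sum to at least $1-M^{-2}$. For these $i$,

$$\frac{B(i;p)}{B(i;u)}\ge\frac{B(i;p)}{B(i;i/N)}=e^{-N\mathrm{kl}(i/N,p)}\ge e^{-N\mathrm{kl}(u',p)}.$$

Finally, $\mathrm{kl}(u',a)\le(a-u')^2/v$ and (7) give

$$N\mathrm{kl}(u',p)=D+N(a-u')\theta+N\mathrm{kl}(u',a)\le D+2M\sqrt{2D}+4M^2\le(\sqrt D+2M)^2.$$

Substitution into (5) proves (4). □

### 3.3. An allocation strategy attaining the bound

If $\tau_p$ were known, each group could be subjected to a one-sided sequential probability ratio test (Wald, 1947). The group would start with a credit, pay one unit per sample and earn $m$ units per value below $\tau_p$. Algorithm 1 removes the need to know $\tau_p$ by paying these rewards in the order of the observed values. Favoring groups that contain the best observations is also the idea of Streeter and Smith (2006), who use a different rule.

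**Algorithm 1**

> $m>1$ and $c_1,\dots,c_K\ge0$ ← real parameters with $\sum_kc_k+m(r-1)\le N$.
>
> For every $k$, set $j_k=0$ and sample $\lfloor c_k\rfloor$ solutions from group $k$. All new solutions are unmarked.
>
> **for** $s=1$ to $r-1$, provided the sample set is not empty, **do**
>
> &emsp;Mark the best unmarked solution, and let $k$ be its group.
>
> &emsp;Set $j_k=j_k+1$.
>
> &emsp;Sample from group $k$ until $n_k=\lfloor c_k+mj_k\rfloor$.
>
> **end for**
>
> Spend any remaining budget arbitrarily.

Since $m>1$, each iteration adds an unmarked solution. The condition on the parameters ensures that the budget is respected.

For a threshold $\tau$, let $S_k(n)$ count the values at most $\tau$ among $Y_{k,1},\dots,Y_{k,n}$. Define the event that group $k$ runs out of credit:

$$\mathcal E_k=\{n=\lfloor c_k+mS_k(n)\rfloor\text{ for some integer }n\ge0\}.$$

**Lemma 2.** *For every $\tau$, if Algorithm 1 ends with $q>\tau$, then all the events $\mathcal E_1,\dots,\mathcal E_K$ occur.*

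*Proof of Lemma 2.* If the first stage is empty, take $n=0$. Otherwise, call a solution good if its value is at most $\tau$. Consider the $r$ moments just after the first stage and just after each iteration. If an unmarked good solution exists at all of them, then $r-1$ good solutions are marked and another remains, so $q\le\tau$.

Hence there is a first such moment with no unmarked good solution. At this moment, every marked solution is good and every good solution is marked. Thus $j_k=S_k(n_k)$ and $n_k=\lfloor c_k+mS_k(n_k)\rfloor$ for every $k$. □

**Theorem 2.** *Let $w_1,\dots,w_K\ge0$ sum to one, and run Algorithm 1 with*

$$m=1+\frac{\log(p/a)}{\log\big((1-a)/(1-p)\big)},\qquad c_k=w_k\big(N-m(r-1)\big).\tag{8}$$

*Under Assumption 1, $\delta_k(\pi)\le\frac{1-a}{1-p}e^{-w_kD}$ for every $k$. In particular, equal weights give*

$$\delta^*\le\frac{1-a}{1-p}\,e^{-D/K}.\tag{9}$$

*Proof of Theorem 2.* Put $\rho=(1-p)/(1-a)<1$. By (8), $\rho^m=e^{-\theta}$. Direct calculation gives

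$$p\rho^m+1-p=\rho,\qquad\big(N-m(r-1)\big)\log(1/\rho)=N\big(\log(1/\rho)-a\theta\big)=D.$$

The second identity shows that $c_k\ge0$ and $\rho^{c_k}=e^{-w_kD}$.

Let $\tau=\tau_p$ and $F_k(\tau)=p$. By the first identity, $\rho^{mS_k(n)-n}$ is a positive martingale with initial value one. On $\mathcal E_k$, some $n$ satisfies $mS_k(n)-n<1-c_k$, so the martingale exceeds $\rho^{1-c_k}$. The maximal inequality for nonnegative martingales gives $P(\mathcal E_k)\le\rho^{c_k-1}$. Lemma 2 completes the proof. □

The proof uses only the observations of the best group. The values returned by the other groups may be arbitrary.

#### 3.3.1. Asymptotic performance

**Corollary 1.** *Under Assumption 1, the following hold.*

*(a) If $K$ and $p$ are fixed and $r/N\to\alpha\in(0,p)$, then*

$$\lim_{N\to\infty}-\frac1N\log\delta^*=\frac{\mathrm{kl}(\alpha,p)}{K}.$$

*(b) Along any sequence of problems with $p\le1/2$, $K\to\infty$, $r\to\infty$, $p-a\to0$ and $D=o(K^2)$,*

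$$\delta^*=(1+o(1))\,e^{-D/K}.$$

*Algorithm 1 with (8) and equal weights attains both limits.*

*Proof of Corollary 1.* Part (a) follows from (2) and (9). For part (b), the prefactor in (9) tends to one. In (4), take $M=\min\{\sqrt{r-1}/2,\ K^{1/4},\ (K/\sqrt D)^{1/2}\}$. Then $M\to\infty$ and $(M\sqrt D+M^2)/K\to0$. □

The two theorems also describe every trade-off among the groups. In the setting of part (a), suppose that $-N^{-1}\log\delta_k(\pi)$ converges for each $k$. Theorem 1 shows that these $K$ exponents sum to at most $\mathrm{kl}(\alpha,p)$. Theorem 2 attains every division of this total.

The next result shows that concentrating the budget on the best group is incompatible with a positive exponent. The argument is adapted from Fan and Glynn (2021) and Simchi-Levi *et al.* (2022).

**Proposition 2.** *Fix $K$ and $p$, and let $r/N\to\alpha\in(0,p)$. Suppose that, on every normal instance with distinct $\alpha$-quantiles, a sequence of policies gives the group with the smallest $\alpha$-quantile a budget share tending to one in probability. Then there is a fixed instance of this kind on which $N^{-1}\log P(q>\tau_p)\to0$.*

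Lin *et al.* (2021) measure a design by the expectation of $q$. A scale-free counterpart is the expectation of $R=\max_kF_k(q)$, for which $R>x$ is equivalent to $q>\tau_x$.

**Corollary 2.** *Suppose that $(\sqrt{r-1}+\sqrt K)^2\le N/2$. With the supremum taken over instances satisfying Assumption 1,*

$$r-1+\frac{\sqrt{(r-1)(K-1)}}5-\frac{\sqrt r}2\ \le\ N\inf_\pi\sup E[R]\ \le\ \big(\sqrt{r-1}+\sqrt K\big)^2.$$

Under this condition, the minimax excess of $E[R]$ over $a$ has order $\sqrt{Kr}/N$ whenever $50\le K\le r$.

#### 3.3.2. Robustness to the clustering

Lin *et al.* (2021, Section 5.3) point out a conflict in choosing $K$. A coarse clustering may mix good and bad solutions, whereas a fine clustering consumes the budget in the first stage. Theorem 3 shows that a randomized first stage limits the second loss to a factor of two in the exponent.

Given weights $w_k\ge0$ that sum to one and a set $G$ of groups with $w(G)=\sum_{k\in G}w_k>0$, define

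$$F_G=\frac1{w(G)}\sum_{k\in G}w_kF_k.$$

If sampling within groups is uniform and $w_k$ is the relative size of group $k$, then $F_G$ describes uniform sampling from the union of the groups in $G$.

**Theorem 3.** *Let Assumption 1 hold and $p\le1/2$. Put*

$$m=1+\sqrt{\frac{(1-a)(1-p)}{ap}},\qquad N_1=\lfloor N-m(r-1)\rfloor.$$

*Draw $(c_1,\dots,c_K)$ from the multinomial distribution with $N_1$ trials and probabilities $w_k$, and run Algorithm 1. Then, for every set $G$ with $w(G)>0$,*

$$P\big(q>F_G^{-1}(p)\big)\le2e^{-w(G)D/2}.$$

The bound does not involve $K$, which may exceed $N$. To see its sharpness, suppose that the groups refine a clustering into $K_0$ clusters of equal weight. Theorem 3 gives the exponent $D/(2K_0)$ against the best cluster, without knowing which clustering is used. Even with this knowledge, inequality (2) limits the exponent to $D/K_0$, apart from its prefactor. That inequality still applies because all groups inside a cluster may have the same distribution.

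### 3.4. Allocation when the groups are normal

The instances in Theorem 1 are not normal, so the second assumption of Lin *et al.* (2021) might seem to avoid the factor $K$.

**Assumption 2.** *Assumption 1 holds, and each group is normal with unknown mean $\mu_k$ and unknown variance $\sigma_k^2>0$.*

Let $\delta^*_{\mathrm{nor}}$ be the value of (1) when the instances are restricted to Assumption 2. Fix $p\le1/2$ and put $z=-\Phi^{-1}(p)\ge0$. For $t\ge z$, define

$$J(t)=\min_{\kappa>0}\Big\{-\log\kappa+\frac{\kappa^2-1+(\kappa t-z)^2}2\Big\}.\tag{10}$$

Set $I(x)=J(-\Phi^{-1}(x))$ for $0<x<p$, and $I(x)=0$ for $p\le x<1$.

The expression in braces is the divergence $\mathrm{KL}(\nu'\|\nu)$ of two normal distributions. Their masses below a common threshold are $\Phi(-t)$ and $p$, respectively, and $\kappa$ is the ratio of their standard deviations. Thus, for $x<p$, $I(x)$ is the smallest divergence compatible with the masses $x$ and $p$.

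**Theorem 4.** *Fix $K$ and $0<\alpha<p\le1/2$, and let $r/N\to\alpha$. Then*

$$\limsup_{N\to\infty}-\frac1N\log\delta^*_{\mathrm{nor}}\le\frac{I(\alpha)}K.$$

*If $\eta=\alpha+\sqrt{2I(\alpha)/K}$ is smaller than $p$, then also*

$$\liminf_{N\to\infty}-\frac1N\log\delta^*_{\mathrm{nor}}\ge\frac{I(\eta)}K.$$

*Consequently, both limits equal $(1+o(1))I(\alpha)/K$ as $K\to\infty$.*

The first bound follows from Lemma 1. The second uses a likelihood confidence index of the type studied by Burnetas and Katehakis (1996), with a confidence radius proportional to $N/K$. Its analysis rests on the convexity of $I$, which is proved in Appendix A.

For many groups, normality therefore multiplies the exponent by $I(\alpha)/\mathrm{kl}(\alpha,p)$. As $p\downarrow\alpha$, this ratio tends to

$$\frac{2\alpha(1-\alpha)}{(2+\zeta^2)\phi(\zeta)^2},\qquad\zeta=\Phi^{-1}(\alpha).\tag{11}$$

This is the classical efficiency of the normal estimate of a proportion relative to counting. It is about $1.90$ for $\alpha=0.05$ and $1.51$ for $\alpha=0.2$, two values used by Lin *et al.* (2021).

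## 4. Numerical results

### 4.1. Size of the bounds

Table 1 evaluates the formulas for $K=5$. No simulation is involved. The first case has the budget, number of groups and value of $r$ used in Section 4.1.1 of Lin *et al.* (2021). For equal allocation, the worst case is approached when four groups have almost no mass below $\tau_p$.

**Table 1.** Parameters of Algorithm 1 and failure probabilities.

| | $N=100,\ r=5,\ p=0.3$ | $N=1000,\ r=51,\ p=0.15$ |
|---|---|---|
| $m$ from (8) | 7.38 | 10.88 |
| $c_k$ from (8) | 14.10 | 91.23 |
| Known distributions, at most | $2.2\times10^{-10}$ | $9.3\times10^{-23}$ |
| Any policy, worst case at least | $1.9\times10^{-3}$ | $1.9\times10^{-6}$ |
| Algorithm 1, at most | $1.6\times10^{-2}$ | $4.4\times10^{-5}$ |
| Equal allocation, worst case | $0.24$ | above $0.99$ |

### 4.2. A note on application

The level $p$ can be chosen from a tolerated failure probability $\delta$. For $p\le1/2$, inequalities (3) and (9) show that the target is attainable if $D\ge K\log(2/\delta)$, and unattainable if $D<(K-1)\log(1/(2\delta))$. Expression (8) then supplies the first-stage size and the increment per stage, whose counterparts in BAQM are chosen by the user.

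When several low-fidelity models suggest different clusterings, Theorem 3 can be applied to their common refinement. Each cluster of each model is a union of the resulting groups. Adding a useless model does not weaken the bound for any of them.

## 5. Conclusion

This article determines the minimax failure exponent of budget allocation for the sample set quantile. Under independent sampling, not knowing the group distributions divides the exponent by exactly $K$, and a rank-based rule attains this limit. For $p\le1/2$ and many groups, assuming normality changes the constant but not the factor $K$.

Three questions remain. For fixed $K$, the prefactor of $\delta^*$ is determined only within a factor of order $\sqrt r$. It is not known whether the factor of two in Theorem 3 is necessary. Finally, the exact exponent for a fixed number of normal groups is left open.

## References

Ash, R.B. (1965) *Information Theory*. Interscience, New York.

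Burnetas, A.N. and Katehakis, M.N. (1996) Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, **17**(2), 122–142.

Carpentier, A. and Valko, M. (2014) Extreme bandits, in *Advances in Neural Information Processing Systems 27*.

Cassel, A., Mannor, S. and Zeevi, A. (2018) A general framework for bandit problems beyond cumulative objectives. *arXiv:1806.01380*.

Fan, L. and Glynn, P.W. (2021) The fragility of optimized bandit algorithms. *arXiv:2109.13595*.

Kaas, R. and Buhrman, J.M. (1980) Mean, median and mode in binomial distributions. *Statistica Neerlandica*, **34**(1), 13–18.

Lai, T.L. and Robbins, H. (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, **6**(1), 4–22.

Lattimore, T. and Szepesvári, C. (2020) *Bandit Algorithms*. Cambridge University Press, Cambridge.

Lin, Z., Matta, A. and Du, S. (2021) A budget allocation strategy minimizing the sample set quantile for initial experimental design. *IISE Transactions*, **53**(1), 39–57.

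Nikolakakis, K.E., Kalogerias, D.S., Sheffet, O. and Sarwate, A.D. (2020) Quantile multi-armed bandits: Optimal best-arm identification and a differentially private scheme. *arXiv:2006.06792*.

Nishihara, R., Lopez-Paz, D. and Bottou, L. (2016) No regret bound for extreme bandits, in *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*.

Riou, C., Honda, J. and Sugiyama, M. (2022) The survival bandit problem. *arXiv:2206.03019*.

Simchi-Levi, D., Zheng, Z. and Zhu, F. (2022) A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. *arXiv:2206.02969*.

Streeter, M.J. and Smith, S.F. (2006) A simple distribution-free approach to the max k-armed bandit problem, in *Principles and Practice of Constraint Programming*, Springer, Berlin.

Wald, A. (1947) *Sequential Analysis*. Wiley, New York.

## Appendix A: Proofs

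*Proof of Proposition 2.* Under $P_0$, let the groups be normal with unit variances and increasing means, all having mass less than $\alpha$ below zero. Obtain $P_1$ by changing the mean of group 2 so that its mass below zero is $p$. Both instances have distinct $\alpha$-quantiles, and $\tau_p=0$ under $P_1$.

Let $\ell$ be the log-likelihood ratio of one observation from group 2, and put $C=1+E_0|\ell(Y_{2,1})|$. Fix $\varepsilon\in(0,1)$. Each of the following has $P_0$-probability tending to one:

$$q>0,\qquad n_2\le\varepsilon N,\qquad\sum_{i\le\varepsilon N}|\ell(Y_{2,i})|\le C\varepsilon N.$$

The first follows from binomial domination, the second from the hypothesis, and the third from the law of large numbers. On their intersection, $dP_1/dP_0\ge e^{-C\varepsilon N}$. Hence $P_1(q>0)\ge e^{-C\varepsilon N}/2$ for large $N$. Since $\varepsilon$ is arbitrary, the claim follows. □

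**Lemma 3.** *Let $\beta=1/m$ and let $c_k$ be an integer. Then $P(\mathcal E_k)\le\xi_k^{c_k}$, where*

$$\xi_k=\min\Big\{1,\frac{1-F_k(\tau)}{1-\beta}\Big\}.$$

*Proof of Lemma 3.* We may assume $c_k\ge1$. The random walk $W_n=n-mS_k(n)$ starts at zero and has increments at most one. On $\mathcal E_k$ it exceeds $c_k-1$, so it sets at least $c_k$ strict upper records. By the strong Markov property, this has probability $P(\sup_nW_n>0)^{c_k}$.

The inequality $W_n>0$ means $1-S_k(n)/n>1-\beta$. The averages $1-S_k(n)/n$ form a nonnegative reverse martingale with mean $1-F_k(\tau)$. Doob's maximal inequality gives $P(\sup_nW_n>0)\le\xi_k$. □

*Proof of Corollary 2.* For the upper bound, run Algorithm 1 with

$$\beta=\frac1m=\frac{r-1+\sqrt{K(r-1)}}N,\qquad c_k=c=\Big\lfloor\frac{N-m(r-1)}K\Big\rfloor.$$

For $x\in(\beta,1)$, apply Lemmas 2 and 3 at $\tau_x$ to a group with $F_k(\tau_x)=x$. This gives $P(R>x)\le((1-x)/(1-\beta))^c$. Integration yields

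$$E[R]\le\beta+\frac{1-\beta}{c+1}\le\beta+\frac K{N-m(r-1)}=\frac{(\sqrt{r-1}+\sqrt K)^2}N.$$

For the lower bound, take $p=a+\sqrt{v(K-1)/N}$. The hypothesis ensures $p\le1/2$, so

$$D=N\int_a^p\frac{x-a}{x(1-x)}\,dx\le\frac{N(p-a)^2}{2v}=\frac{K-1}2.$$

Since $e^{-1/2}/2>0.3$, inequality (3) provides, for each policy, an instance with $P(R>p)\ge0.3$.

By the argument of Proposition 1, $R$ stochastically dominates a variable $U$ with distribution $\mathrm{Beta}(r,N-r+1)$. We have $E[U]\ge a$ and $\mathrm{Var}(U)\le r/N^2$. Thus $E[(a-U)_+]\le\frac12E|U-E[U]|\le\sqrt r/(2N)$, and

$$E[R]\ge E[\min(U,a)]+0.3(p-a)\ge a-\frac{\sqrt r}{2N}+0.3\sqrt{\frac{v(K-1)}N}.$$

The claim follows from $v\ge a/2$ and $0.3/\sqrt2>1/5$. □

*Proof of Theorem 3.* Put $\beta=1/m$ and $\tau=F_G^{-1}(p)$. The odds of $\beta$ are the geometric mean of the odds of $a$ and $p$. Hence $a<\beta<p$ and $N_1\ge0$.

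Given $(c_1,\dots,c_K)$, the events $\mathcal E_k$ are independent. Lemmas 2 and 3 give

$$P(q>\tau)\le E\prod_k\xi_k^{c_k}=\Big(\sum_kw_k\xi_k\Big)^{N_1}\le\exp\Big(-N_1\sum_kw_k(1-\xi_k)\Big).$$

Since $1-\xi_k=(F_k(\tau)-\beta)_+/(1-\beta)$, the last sum is at least $w(G)(p-\beta)/(1-\beta)$. Also, $N_1\ge N(1-a/\beta)-1$ and $(p-\beta)/(1-\beta)\le1/2$. Therefore $P(q>\tau)\le e^{1/2}e^{-w(G)Nh}$, where

$$h=\Big(1-\frac a\beta\Big)\frac{p-\beta}{1-\beta}=p(1-a)(1-e^{-\theta/2})^2=\Big(\sqrt{p(1-a)}-\sqrt{a(1-p)}\Big)^2.$$

It remains to show $\mathrm{kl}(a,p)\le2h$. Write $a=\sin^2\psi$ and $p=\sin^2\omega$, with $0<\psi\le\omega\le\pi/4$. Then $h=\sin^2(\omega-\psi)$. Since $\cos2\omega\ge0$, we have $\sin(\omega+\psi)\le\sin2\omega\cos(\omega-\psi)$. Hence

$$\frac{\partial\,\mathrm{kl}(a,p)}{\partial\omega}=\frac{4\sin(\omega-\psi)\sin(\omega+\psi)}{\sin2\omega}\le4\sin(\omega-\psi)\cos(\omega-\psi)=2\frac{\partial h}{\partial\omega}.$$

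Both functions vanish at $\omega=\psi$, which completes the proof. □

**Lemma 4.** *For $p\le1/2$, the function $J$ increases continuously and strictly from $0$ to $\infty$ on $[z,\infty)$. The function $I$ is convex on $(0,1)$ and strictly decreasing on $(0,p]$.*

*Proof of Lemma 4.* The minimizer in (10) is the positive root of

$$\kappa^2(1+t^2)-\kappa tz=1.\tag{12}$$

It equals one at $t=z$, where $J(z)=0$, and it is smaller than one for $t>z$. Put $y=\kappa t-z$. Equation (12) reads $1-\kappa^2=\kappa ty$, so $0<y\le\kappa t$ for $t>z$. Differentiating (10) and (12) gives

$$J'(t)=\kappa y=\frac{1-\kappa^2}t,\qquad\kappa'=-\frac{\kappa^2(\kappa t+y)}{1+\kappa^2(1+t^2)}<0.\tag{13}$$

Thus $J'(z)=0$, and $tJ'(t)$ is positive and increasing for $t>z$. This proves the claim about $J$.

By (12), $\kappa^2(1+t^2)\ge1$. Together with $(\kappa t+y)/y\ge2$, this yields

$$\frac d{dt}\log\frac{J'(t)}{\phi(t)}=\frac{2\kappa^2}{t\,[1+\kappa^2(1+t^2)]}\cdot\frac{\kappa t+y}y-\frac1t+t\ \ge\ \frac2{t(1+t^2)}-\frac1t+t=\frac{1+t^4}{t(1+t^2)}>0.$$

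For $x=\Phi(-t)<p$, we have $I'(x)=-J'(t)/\phi(t)$. This derivative is negative, increases with $x$ and tends to zero as $x\uparrow p$. Since $I$ vanishes on $[p,1)$, it is convex. □

Equation (13) also gives $J''(z)=2/(2+z^2)$. Expanding $I(\alpha)$ and $\mathrm{kl}(\alpha,p)$ to second order then gives (11).

*Proof of Theorem 4.* For the first bound, fix $u\in(0,\alpha)$. Choose normal densities $f_0$ and $f_1$ with masses $u$ and $p$ below zero and with $\mathrm{KL}(f_0\|f_1)=I(u)$. Each instance $P_k$ of Lemma 1 has $\tau_p=0$. By the law of large numbers, for every $\varepsilon>0$, with probability tending to one,

$$X_{(r)}>0\quad\text{and}\quad\sum_i\log\frac{f_1(X_i)}{f_0(X_i)}\ge-N(I(u)+\varepsilon).$$

Lemma 1 gives $\delta^*_{\mathrm{nor}}\ge\frac12e^{-N(I(u)+\varepsilon)/K}$ for large $N$. Let $\varepsilon\downarrow0$ and $u\uparrow\alpha$.

For the second bound, take $N$ large and put

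$$n_0=\lceil\sqrt N\rceil,\qquad L=(N-Kn_0)I(\eta)/K.$$

Let $t_n>z$ solve $nJ(t_n)=L$. Let $\hat\mu_k(n)$ and $\hat\sigma_k(n)$ be the maximum likelihood estimates from the first $n$ values of group $k$. The policy first samples $n_0$ solutions from each group. It then always samples a group with the smallest index

$$\hat\mu_k(n_k)-t_{n_k}\hat\sigma_k(n_k).$$

Fix an instance and write $\tau=\tau_p$, $x_k=F_k(\tau)$ and $\hat x_k(n)=\Phi((\tau-\hat\mu_k(n))/\hat\sigma_k(n))$. By Lemma 4, the index of group $k$ after $n$ samples is at most $\tau$ exactly when $nI(\hat x_k(n))\le L$.

*Step 1: two events of high probability.* Let $T_k(n)$ be $n$ times the divergence $\mathrm{KL}(\hat\nu\|\nu)$, where $\hat\nu$ and $\nu$ are the fitted and true distributions of group $k$. Then

$$2T_k(n)=Z^2+V-n-n\log(V/n),$$

where $Z$ is standard normal and $V$ is an independent chi-square variable with $n-1$ degrees of freedom. Fix $\lambda\in(0,1)$ and put $\gamma=1-\lambda$. For $\gamma n>1$, a gamma integral gives

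$$Ee^{\lambda T_k(n)}=\gamma^{-\gamma n/2}\Big(\frac n{2e}\Big)^{\lambda n/2}\frac{\Gamma((\gamma n-1)/2)}{\Gamma((n-1)/2)}.$$

By Stirling's formula, this tends to $1/\gamma$. Define

$$\Omega_1=\Big\{\sum_k\max_{n_0\le n\le N}T_k(n)\le L\Big\}.$$

Markov's inequality and independence across groups give $P(\Omega_1^c)\le(2N/\gamma)^Ke^{-\lambda L}$ for large $N$, uniformly over instances.

From now on, $n_k$ denotes the final allocation. Let $S$ be the number of sampled values at most $\tau$. The difference $S-\sum_kn_kx_k$ is a sum of $N$ martingale differences, each conditionally confined to an interval of length one. By the Azuma–Hoeffding inequality, the event

$$\Omega_2=\Big\{S\ge\sum_kn_kx_k-\sqrt{NL/2}\Big\}$$

has probability at least $1-e^{-L}$.

*Step 2: the design succeeds on $\Omega_1\cap\Omega_2$.* A group with $x_k=p$ satisfies $nI(\hat x_k(n))\le T_k(n)\le L$ for all $n_0\le n\le N$. Its index is therefore always at most $\tau$, and so is the index of every selected group.

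Let $H=\{k:n_k>n_0\}$. For $k\in H$, put $n_k'=n_k-1$ and $\hat x_k=\hat x_k(n_k')$. Then $N'=\sum_{k\in H}n_k'\ge N-Kn_0$. Considering the last selection of each group gives

$$\sum_{k\in H}n_k'I(\hat x_k)\le KL\le N'I(\eta).$$

By Lemma 4 and Jensen's inequality, $\sum_{k\in H}n_k'\hat x_k\ge N'\eta$. By the inequalities of Pinsker and Cauchy–Schwarz,

$$\sum_{k\in H}n_k'|\hat x_k-x_k|\le\sum_{k\in H}\sqrt{n_k'T_k(n_k')/2}\le\sqrt{NL/2}.$$

Consequently,

$$S\ge N'\eta-\sqrt{2NL}\ge N\Big(\eta-\sqrt{2I(\eta)/K}\Big)-Kn_0.$$

Since $I(\eta)<I(\alpha)$, the coefficient of $N$ exceeds $\alpha$. Hence $S\ge r$ for all large $N$.

We conclude that $\delta^*_{\mathrm{nor}}\le(2N/\gamma)^Ke^{-\lambda L}+e^{-L}$ for large $N$. Since $L/N\to I(\eta)/K$, letting $\lambda\uparrow1$ proves the second bound. The last claim follows because $\eta\to\alpha$ as $K\to\infty$ and $I$ is continuous. □
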